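# Dissipation Sets How Dark Multimode Hidden Forcing Can Be in Overdamped Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-pole system can hide a weak one-mode force by matching its timescale, but it cannot hide a force with two modes. We determine how far this protection extends. The observed system is any confining overdamped diffusion with smooth coefficients and nondegenerate noise, in any dimension, and a stationary Gaussian force is added to one of its noise sources with coupling $\lambda$. The Kullback–Leibler rate to the best Markov surrogate is $C\lambda^4+o(\lambda^4)$. For a force with a rational spectrum and at least two modes, we minimize $C$ over all systems whose unforced entropy production rate is at most $\sigma$. At $\sigma=0$ the minimum is positive and is attained by a scalar Ornstein–Uhlenbeck system. As $\sigma\to\infty$ the infimum is $(K+o(1))/\sigma$, and among linear systems it is $(K_{\rm lin}+o(1))/\sigma$. The constants are the squared Gaussian mean norm and the squared trace norm of a projected Hankel operator built from the force covariance. Their ratio $K_{\rm lin}/K$ is at least $\pi/2$ and can grow linearly with the number of modes. For linear systems we also obtain the exact constant at every coupling strength.

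## I. Introduction

A record that is well fitted by a memoryless model may still be driven by unresolved slow variables. This ambiguity is familiar from stochastic climate models and from partially observed colloidal systems [1,2]. How much evidence of the forcing remains after the fit depends on the system that receives the force, as well as on the force itself.

Bi, Zhang, and Calhoun quantified the effect for a driven AR(1) process [3]. The divergence from the best nearby one-pole fit is $C\lambda^4+O(\lambda^6)$. For an AR(1) driver, $C$ vanishes when the two timescales coincide, a regime they call *dark*. For a nondegenerate AR(2) driver, $C$ is always positive. They conclude that richer drivers remain visible within the one-pole class, and they ask what happens with several observed channels. A sequel shows that cross spectra reveal a common driver when the null model consists of independent probes [4].

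The same question has a thermodynamic side. A driven record is Markovian when the present state holds all the information about the driver that the past record holds. Exact sufficiency of this kind limits the efficiency of a sensor to one half, and in one linear model it is approached by adding an increasingly dissipative memory [5,6]. These results do not say how small $C$ can be when the observed system is arbitrary, or how much dissipation a given value of $C$ requires.

We answer these questions at equilibrium and in the limit of large dissipation. We work in continuous time, with fully observed overdamped diffusions and a Gaussian force that enters together with one of the noise sources. At equilibrium the one-pole benchmark is exactly the worst case: additional channels and nonlinearities never lower $C$. Away from equilibrium there is no positive floor, and every driver with a rational spectrum can be made arbitrarily dark. If it has at least two modes, however, reaching a small coefficient $C$ requires an entropy production rate of $(K+o(1))/C$. We prove this lower bound uniformly in the dimension and construct systems that attain the constant $K$.

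## II. Multichannel Model and Geometric Mechanism

The observed state $X_t\in\mathbb R^d$ obeys the Itô equation

$$
dX_t=f(X_t)\,dt+g(X_t)\bigl(\lambda F_te_1\,dt+dW_t\bigr).\tag{1}
$$

Here $W$ is a standard $d$-dimensional Brownian motion and $e_1$ is the first coordinate vector. The hidden driver $F$ is a centered stationary Gaussian process, independent of $W$, with covariance $c(|t|)$.

A *system* is a pair $(f,g)$, in any dimension $d$, with two properties.

1. The functions $f$ and $g$ are smooth, their derivatives of every order $\ge1$ are bounded, and $g$ and $g^{-1}$ are bounded.
2. There are a positive definite matrix $M$ and a constant $M_0$ such that $x^\top Mf(x)\le M_0-|x|^2$.

The system is *linear* if $f(x)=Ax$ and $g$ is constant. Every stable $A$ and invertible $g$ are allowed.

Let $p$ be the stationary density at $\lambda=0$, and put $a=gg^\top$. The local mean velocity and the entropy production rate [7] are

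$$
v=f-\frac{\nabla\!\cdot(ap)}{2p},\qquad \sigma=2\int|g^{-1}v|^2p\,dx\in[0,\infty].\tag{2}
$$

Thus $\sigma$ is a property of the unforced system, and $\sigma=0$ means detailed balance.

Start the record from $X_0\sim p$, independently of $(F,W)$. A *surrogate* is an unforced diffusion with the same $g$, the same initial law, and any Borel drift of at most linear growth. Let $\mathrm{KL}_T$ be the Kullback–Leibler divergence from the true path law on $[0,T]$ to that of a surrogate, and define

$$
D(\lambda)=\inf_{\text{surrogates}}\ \limsup_{T\to\infty}\frac{\mathrm{KL}_T}{T}.
$$

A *kernel* is a nonzero, integrable, locally absolutely continuous function $c:[0,\infty)\to\mathbb R^m$ with $\int_0^\infty(1+t)|c'(t)|^2dt<\infty$. A single driver has $m=1$, and $m>1$ describes a list of candidate drivers. The kernel has *$n$ modes* if the shifts $c_i(s+\cdot)$, $s\ge0$, span a space of dimension $n$. For a covariance, $n<\infty$ means a rational spectrum. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\hat c$ for the Laplace transform.

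For the stationary *unforced* process, set

$$
Y[c]=\int_{-\infty}^0c(-t)\,dW^1_t,\qquad C=\frac12\inf_h\mathbb E\bigl|Y[c]-h(X_0)\bigr|^2,\tag{3}
$$

where $h:\mathbb R^d\to\mathbb R^m$ is measurable. When $m>1$, $C$ is the sum of the coefficients of the components.

**Proposition 1.** *If the covariance of $F$ is a kernel, then for each fixed system $D(\lambda)=C\lambda^4+o(\lambda^4)$ as $\lambda\to0$.*

For a linear system and $m=1$, Eq. (3) is the tangent-space projection

$$
C=\frac12\min_{\theta\in\mathbb R^d}\int_0^\infty\bigl|g^\top e^{A^\top s}\theta-c(s)e_1\bigr|^2ds.\tag{4}
$$

With $d=1$, $f=-\alpha x$, and $c=e^{-\beta t}$, it gives $C=(\alpha-\beta)^2/[4\beta(\alpha+\beta)^2]$. This is the continuous-time form of the coalescence law of Ref. [3].

Equation (3) also suggests why darkness has a cost. A Markov state that encodes $Y[c]$ must encode the entire forecast curve $s\mapsto Y[c(s+\cdot)]$. That curve receives noise only in the direction $c$, while it drifts with velocity $Y[c'(s+\cdot)]$. The part of this velocity normal to $c$ must be carried by almost noiseless coordinates, and Eq. (2) charges heavily for such motion.

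The normal part is described by the operator

$$
\mathcal R=\Pi\Gamma,\qquad(\Gamma\psi)(s)=\int_0^\infty c'(s+t)\psi(t)\,dt.\tag{5}
$$

The Hankel operator $\Gamma$ maps $L^2(0,\infty)$ to $L^2((0,\infty);\mathbb R^m)$, and $\Pi$ is the orthogonal projection onto $c^\perp$. The operator $\mathcal R$ is Hilbert–Schmidt, and it vanishes exactly when $c$ has one mode (Appendix G).

## III. Darkness–Dissipation Law

Let $C_*(\sigma)$ be the infimum of $C$ over all systems, in all dimensions, with entropy production rate at most $\sigma$. Let $C_*^{\rm lin}(\sigma)$ be the same infimum over linear systems. We begin at equilibrium.

**Theorem 1.** *For every kernel,*

$$
C_*(0)=\frac12\Bigl[\|c\|^2-\max_{\alpha>0}2\alpha|\hat c(\alpha)|^2\Bigr].\tag{6}
$$

*The scalar system $f=-\alpha x$, $g=1$ attains this value at a maximizing $\alpha$. The value is positive unless $c$ has one mode.*

Any system darker than the best one-pole system must therefore break detailed balance. To say how strongly, let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathcal R$, let $\zeta_j$ be independent standard normal variables, and define

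$$
K=\Bigl[\mathbb E\Bigl(\sum_js_j^2\zeta_j^2\Bigr)^{1/2}\Bigr]^2,\qquad K_{\rm lin}=\Bigl(\sum_js_j\Bigr)^2.\tag{7}
$$

**Theorem 2.** *For every kernel and every $0<K'<K$, there is a constant $B>0$, depending only on $c$ and $K'$, such that every system satisfies*

$$
C\ge\frac{K'}{\sigma+B}.\tag{8}
$$

*For linear systems the same statement holds for every $0<K'<K_{\rm lin}$.*

The bound contains no dimension, spectral gap, or bound on the forces. For drivers with rational spectra, neither constant can be increased.

**Theorem 3.** *If the kernel has $n$ modes, with $2\le n<\infty$, then*

$$
\lim_{\sigma\to\infty}\sigma C_*(\sigma)=K,\qquad\lim_{\sigma\to\infty}\sigma C_*^{\rm lin}(\sigma)=K_{\rm lin}.\tag{9}
$$

*Both limits are achieved along families of systems with $n$ channels and a standard Gaussian stationary law.*

The proofs are in Appendices D–F.

*Origin of the two constants.* Additional noise lowers the dissipation and raises $C$. A linear system must distribute this noise once and for all among the singular directions of $\mathcal R$, and the best distribution gives the trace norm. With state-dependent noise, a system can place it along the instantaneous normal velocity. It then pays only for the mean normal speed, which is $\sqrt K$.

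## IV. Solvable Drivers and Operational Consequences

The continuous-time counterpart of the AR(2) driver has

$$
c''+\gamma c'+\omega^2c=0,\qquad c(0)=1,\qquad c'(0)=0,
$$

with $\gamma,\omega>0$. Its operator $\mathcal R$ has rank one. Appendix G gives, for real or complex roots,

$$
K_{\rm lin}=\frac{\omega^4}{4\gamma^2(\gamma^2+\omega^2)},\qquad K=\frac2\pi K_{\rm lin}.\tag{10}
$$

An extremal linear family can be checked by hand. Take $c=(1+t)e^{-t}$, for which $K_{\rm lin}=1/80$, and set

$$
g=I,\qquad A=\frac15\begin{pmatrix}-2&-3/\mu\\3\mu&-8\end{pmatrix},\qquad\mu>0.\tag{11}
$$

Since $(A+I)^2=0$, the readout $\theta=(1,\,2/(3\mu))$ has response

$$
e^{A^\top s}\theta=e^{-s}\bigl(1+s,\ (2/3-s)/\mu\bigr).
$$

Equation (4) gives $C\le5/(72\mu^2)$. The entropy production rate is $(A_{21}-A_{12})^2/|\operatorname{tr}A|$ [6], which equals $\frac9{50}(\mu+\mu^{-1})^2$. The product of these two expressions tends to $1/80$ as $\mu\to\infty$. Two channels thus suffice to make this two-mode driver arbitrarily dark, and no larger linear network has a better leading constant.

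A cost appears even for one-mode drivers, if the same system must hide two possible timescales. For $c_i=e^{-\beta_it}$, let $\nu_i=2C_i/\|c_i\|^2\in[0,1]$ be the fraction of the quartic coefficient that survives refitting. If $\beta_1\ne\beta_2$, Theorem 3 with $m=2$ shows that the infimum over systems with budget $\sigma$ obeys

$$
\inf\frac{\nu_1+\nu_2}{2}\sim\frac{(\beta_1-\beta_2)^2}{2\pi(\beta_1+\beta_2)\,\sigma}\qquad(\sigma\to\infty).\tag{12}
$$

These coefficients constrain all tests. For a fixed system and a single driver, Appendix C gives $\inf\mathrm{KL}_T=(C+o(1))\lambda^4T$ as $\lambda\to0$ and $T\to\infty$. By Pinsker's inequality, a test with false-alarm probability at most $\alpha_0$ under every surrogate has power at most

$$
\alpha_0+\sqrt{(C+o(1))\lambda^4T/2}.
$$

For the systems of Theorem 3, detection at weak coupling therefore needs a record length of order at least $\sigma/(K\lambda^4)$.

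## V. Universality and Specificity of the Cost

### A. Linear and nonlinear systems

For $2\le n<\infty$, the exponent in Eq. (9) is common to both classes, but the constants always differ:

$$
\frac\pi2\le\frac{K_{\rm lin}}K\le\frac\pi2(n-1).\tag{13}
$$

For every even $n$, sums of weakly damped oscillators give covariances with ratio at least $n-1-o(1)$ as the damping vanishes (Appendix G). The dissipation saved by nonlinearity can thus be an arbitrarily large factor.

### B. Finite coupling

For linear systems the weak-coupling limit can be removed. Let $c_\lambda\in L^2(0,\infty)$ be the Wiener filter kernel, defined by

$$
(I+\lambda^2\mathcal T)c_\lambda=\lambda^2c,\qquad(\mathcal T\psi)(s)=\int_0^\infty c(|s-t|)\psi(t)\,dt.\tag{14}
$$

**Theorem 4.** *Let the covariance of $F$ be a kernel with $n$ modes, $2\le n<\infty$, and fix $\lambda\neq0$. Let $D_*^{\rm lin}(\lambda,\sigma)$ be the infimum of $D(\lambda)$ over linear systems with entropy production rate at most $\sigma$. Then*

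$$
\lim_{\sigma\to\infty}\sigma D_*^{\rm lin}(\lambda,\sigma)=K_{\rm lin}[c_\lambda]\in(0,\infty),
$$

*where $K_{\rm lin}[c_\lambda]$ is the constant in Eq. (7) for the kernel $c_\lambda$.*

### C. Classification

For the model in Eq. (1) and drivers with rational spectra, three cases result.

1. A one-mode driver can have $C=0$ at equilibrium.
2. A multimode driver has the positive floor (6) at equilibrium, and the one-pole system attains it.
3. Out of equilibrium, a multimode driver has $C>0$ whenever $\sigma<\infty$. The best floor is asymptotic to $K/\sigma$.

## VI. Discussion

The visibility of multimode forcing found in Ref. [3] persists for every system in our class that has finite entropy production. At equilibrium it persists with exactly the one-pole constant. It cannot be strengthened to a uniform floor for nonequilibrium systems, and Eq. (9) gives the precise rate at which the floor disappears. A good Markov fit is therefore weaker evidence against hidden forcing in a strongly irreversible system than in a reversible one.

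Nondegenerate noise is essential. Our extremal systems become exactly dark if their auxiliary noise is removed, so inertial models need a separate treatment. Three questions remain open here: the value of $C_*(\sigma)$ at intermediate $\sigma$, sharpness for drivers with infinitely many modes, and the optimal constant for nonlinear drift with constant $g$.

---

# Appendices

**Appendix Contents**

- Appendix A: Overview and Relation to Earlier Work
- Appendix B: Two Stationary Identities
- Appendix C: Proof of the Quartic Law
- Appendix D: Proof of the Equilibrium Theorem
- Appendix E: Proof of the Dissipation Bound
- Appendix F: Construction of the Extremal Systems
- Appendix G: Closed Forms and Comparison of the Constants
- Appendix H: Extension to Finite Coupling

## Appendix A: Overview and Relation to Earlier Work

The quartic coefficient, its projection interpretation, and the dark regime come from Ref. [3]. The comparison between a state and its full history is the subject of the work on sensory capacity [5,6]. The low-noise memory of Ref. [5] is a precursor of Eq. (11).

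A squared sum of Hankel singular values also governs the minimum roundoff noise of digital filters [8], and our choice of constant noise uses the same kind of balancing. Limits on the memory of normal linear networks [9] are related to the linear case of Theorem 1. Splitting the generator and bounding its irreversible part by Cauchy–Schwarz is a standard technique [10,11]. Reference [12] studies the cost of implementing a particular Kalman–Bucy filter, and Ref. [13] bounds the lag error of a Markov network through its entropy production and a memory time.

To our knowledge, the following are new:

- the exact equilibrium minimum over nonlinear systems of every dimension;
- the dimension-free bound (8);
- the sharp constants in Theorems 3 and 4.

We do not claim:

- a result for discrete time, jump processes, or degenerate noise;
- uniformity of the remainder in Proposition 1 over systems;
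- a finite-coupling law for nonlinear systems.

## Appendix B: Two Stationary Identities

Let $L$ and $P_s$ be the generator and semigroup of the unforced system. Write $\nabla_g=g^\top\nabla$ and $w=g^{-1}v$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the root mean square. Functions of $x$ inside stationary expectations are evaluated at $X_0$. In particular, $\|w\|_2^2=\sigma/2$.

Let $\mathcal S$ be the class of smooth functions whose derivatives of every order $\ge1$ are bounded. It is dense in $L^2(p)$. We use two standard consequences of the assumptions on $(f,g)$.

- The invariant law is unique, with a smooth positive density and finite moments. For some $M_1$, $\|P_t(x,\cdot)-p\|_{\rm TV}\le M_1(1+|x|^2)e^{-t/M_1}$ [14].
- If $h\in\mathcal S$, then $P_sh\in\mathcal S$, with bounds locally uniform in $s$, and $\partial_sP_sh=LP_sh$ [15].

### 1. Integration by parts

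Equation (2) gives $L=(2p)^{-1}\nabla\cdot(pa\nabla)+v\cdot\nabla$. Suppose that $\sigma<\infty$, that $H\in\mathcal S$, and that $\chi$ is smooth with bounded gradient. Then

$$
\mathbb E[\chi LH]=-\tfrac12\mathbb E[\nabla_g\chi\cdot\nabla_gH]+\mathbb E[\chi\,w\cdot\nabla_gH].\tag{S1}
$$

To prove this, insert a smooth cutoff at radius $R$, integrate by parts, and let $R\to\infty$. Dominated convergence applies because $\chi$ and $LH$ grow at most linearly, the gradients are bounded, and $w\in L^2(p)$.

### 2. Decomposition of the readout error

For $h\in\mathcal S^m$, define the error and the $d\times m$ response mismatch

$$
\varepsilon=\|h(X_0)-Y[c]\|_2,\qquad r_s(x)=\nabla_gP_sh(x)-e_1c(s)^\top.
$$

Itô's formula for $t\mapsto P_{-t}h(X_t)$ on $[-S,0]$ gives

$$
h(X_0)=P_Sh(X_{-S})+\int_{-S}^0\bigl(\nabla_gP_{-t}h(X_t)\bigr)^\top dW_t.\tag{S2}
$$

Subtract $Y[c]$. The resulting stochastic integral over $[-S,0]$ is orthogonal to everything determined by time $-S$. By stationarity,

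$$
\varepsilon^2=\int_0^S\|r_s\|_2^2\,ds+\bigl\|P_Sh(X_0)-Y[c(S+\cdot)]\bigr\|_2^2.
$$

Since $S$ is arbitrary,

$$
\int_0^\infty\|r_s\|_2^2\,ds\le\varepsilon^2,\qquad\bigl\|P_sh(X_0)-Y[c(s+\cdot)]\bigr\|_2\le\varepsilon\quad(s\ge0).\tag{S3}
$$

## Appendix C: Proof of the Quartic Law

### 1. Reduction to filtering

Put $Z_t=W_t+\lambda e_1\int_0^tF_s\,ds$. Because $g$ is invertible, observing $X$ is equivalent to observing $(X_0,Z)$. Let $\hat F_t=\mathbb E[F_t\mid Z^1_s,\ s\le t]$.

By the innovation theorem [16], $Z_t-\lambda e_1\int_0^t\hat F_s\,ds$ is a Brownian motion in the observed filtration. The log-density of the true law relative to the unforced law is $\int\lambda\hat F\,dZ^1-\frac12\int\lambda^2\hat F^2dt$. For a surrogate with drift $f+gu$, Girsanov's theorem gives the log-density $\int u(X)\cdot dZ-\frac12\int|u(X)|^2dt$. Taking the expectation of the difference,

$$
\mathrm{KL}_T=\frac12\int_0^T\mathbb E\bigl|\lambda\hat F_te_1-u(X_t)\bigr|^2dt.\tag{S4}
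$$

The operator in Eq. (14) satisfies $0\le\mathcal T\le2\int|c|$. For $\psi$ supported in $[0,t]$,

$$
\mathbb E\Bigl|\int_0^t\psi(t-s)\,dZ^1_s\Bigr|^2=\langle\psi,(I+\lambda^2\mathcal T)\psi\rangle.\tag{S5}
$$

Gaussian regression now gives $\lambda\hat F_t=\int_0^tc_{\lambda,t}(t-s)\,dZ^1_s$, where $c_{\lambda,t}$ solves Eq. (14) compressed to $L^2(0,t)$. Hence $\|\lambda^{-2}c_{\lambda,t}-c\mathbf 1_{[0,t]}\|=O(\lambda^2)$ uniformly in $t$.

Set $Y_t^S=\int_{t-S}^tc(t-s)\,dZ^1_s$. Uniformly for $t\ge S$,

$$
\|\lambda^{-1}\hat F_t-Y_t^S\|_2\le\|c\mathbf 1_{(S,\infty)}\|+O(\lambda^2).\tag{S6}
$$

### 2. Passage to the unforced law

Itô's formula for $x^\top Mx$, the confinement assumption, and Young's inequality show that $\mathbb E|X_t|^2$ is bounded uniformly in $t\ge0$ and $|\lambda|\le1$.

Fix $S$ and $\tau$, and switch off the force during $[t-S-\tau,t]$. By Girsanov's theorem conditional on $F$, followed by Pinsker's inequality, this changes the path law up to time $t$ by at most $\frac12|\lambda|\sqrt{c(0)(S+\tau)}$ in total variation. In the modified process, the law of $X_{t-S}$ is within $O(e^{-\tau/M_1})$ of $p$.

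Since $\tau$ is arbitrary, the law of $(X_t,Y_t^S)$ converges in total variation, as $(\lambda,t)\to(0,\infty)$, to the unforced law of $(X_0,Y[c\mathbf 1_{[0,S]}])$.

The variables $Y_t^S$ are Gaussian with bounded variance. Clipping them to $[-R,R]$ changes them by $O(1/R)$ in $L^2$. After clipping, one may restrict to predictors with $|h|\le R$, for which the mean square errors converge uniformly. Let $R\to\infty$, and then let $S\to\infty$ in Eq. (S6). As $(\lambda,t)\to(0,\infty)$, we obtain

$$
\inf_h\|\lambda^{-1}\hat F_t-h(X_t)\|_2^2\to2C.
$$

In the same way, $\|\lambda^{-1}\hat F_t-h(X_t)\|_2\to\|Y[c]-h(X_0)\|_2$ for each bounded $h$.

The first limit bounds Eq. (S4) from below for all surrogates. The second gives the matching upper bound with $u=\lambda^2he_1$, where $h$ is bounded and nearly optimal. This proves Proposition 1. For this $u$, the integrand in Eq. (S4) is $O(\lambda^4)$ uniformly in $t$, so the joint limit used in Sec. IV also follows. ∎

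## Appendix D: Proof of the Equilibrium Theorem

Let $\sigma=0$, so that $w=0$. For $h_1,h_2\in\mathcal S$, Eq. (S1) shows that $\mathbb E[P_th_1\,P_{s-t}h_2]$ does not depend on $t\in[0,s]$. Thus $P_s=e^{-s\mathcal L}$ for a self-adjoint operator $\mathcal L\ge0$ on $L^2(p)$.

First take $c\in C_c^\infty((0,\infty);\mathbb R^m)$. For $h\in\mathcal S^m$, put

$$
H=\int_0^\infty c(s)\cdot P_sh\,ds=\sum_i\hat c_i(\mathcal L)h_i.
$$

Then $LH=-\int c'(s)\cdot P_sh\,ds=-\mathcal LH$. Equation (S2), the Itô isometry, and Eq. (S1) give

$$
\mathbb E[h\cdot Y[c]]=\mathbb E[e_1\cdot\nabla_gH]\le\|\nabla_gH\|_2=\Bigl\|\sum_i\sqrt{2\mathcal L}\,\hat c_i(\mathcal L)h_i\Bigr\|_2.
$$

By the spectral theorem,

$$
\mathbb E[h\cdot Y[c]]\le\|h\|_2\,\sup_{\alpha>0}\sqrt{2\alpha}\,|\hat c(\alpha)|.
$$

Both sides are continuous in $c\in L^2$, because $\sqrt{2\alpha}\,|\hat c(\alpha)|\le\|c\|$. The inequality therefore holds for every kernel. Taking the supremum over $\|h\|_2\le1$ yields

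$$
\|c\|^2-2C=\bigl\|\mathbb E[Y[c]\mid X_0]\bigr\|_2^2\le\sup_{\alpha>0}2\alpha|\hat c(\alpha)|^2.
$$

A kernel is bounded and integrable, so $2\alpha|\hat c(\alpha)|^2$ vanishes as $\alpha\to0$ and as $\alpha\to\infty$. The supremum is thus attained. At a maximizer, the scalar system has $X_0=Y[e^{-\alpha\,\cdot}]$ and gives equality. The right side of Eq. (6) is half the squared distance from $c$ to the space $\mathbb R^me^{-\alpha t}$, so it vanishes only for one-mode kernels. ∎

## Appendix E: Proof of the Dissipation Bound

We may assume that $\sigma<\infty$ and $\mathcal R\ne0$.

### 1. Observables with small gradient and finite velocity

Fix $\phi_1,\dots,\phi_q\in C_c^\infty((0,\infty);\mathbb R^m)$ that are orthonormal and orthogonal to $c$. Put

$$
G_j=Y[\mathcal R^*\phi_j],\qquad b_1^2=\sum_j\Bigl(\int|\phi_j'|\Bigr)^2,\qquad b_2^2=\sum_j\|\phi_j'\|^2.
$$

The numbers $b_1,b_2$ and the law of the Gaussian vector $G$ do not depend on the system. For $h\in\mathcal S^m$ with error $\varepsilon$, define functions in $\mathcal S$ by

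$$
H_j=\int\phi_j(s)\cdot P_sh\,ds,\qquad U_j=LH_j=-\int\phi_j'(s)\cdot P_sh\,ds.
$$

The vectors $H=(H_j)$ and $U=(U_j)$ satisfy

$$
\|\nabla_gH\|_2\le\varepsilon,\qquad\|U-G\|_2\le b_1\varepsilon,\qquad\|\nabla_gU\|_2\le b_2(\|c\|+\varepsilon).\tag{S7}
$$

For the first estimate, $\phi_j\perp c$ gives $\nabla_gH_j=\int r_s\phi_j(s)\,ds$. Apply Bessel's inequality to each row of $r_s(x)$, and then Eq. (S3).

For the second, integration by parts gives

$$
(\mathcal R^*\phi_j)(t)=(\Gamma^*\phi_j)(t)=-\int\phi_j'(s)\cdot c(s+t)\,ds.
$$

Thus $G_j=-\int\phi_j'(s)\cdot Y[c(s+\cdot)]\,ds$, and Eq. (S3) applies through Minkowski's inequality. The third estimate is Cauchy–Schwarz applied to $\nabla_gP_sh=e_1c(s)^\top+r_s$.

Fix $\delta>0$, and let $\chi:\mathbb R^d\to\mathbb R^q$ be smooth with $|\nabla_g\chi|\le|\nabla_gU|/\delta$. Summing Eq. (S1) over the pairs $(\chi_j,H_j)$ gives

$$
\mathbb E[\chi\cdot U]\le\frac{b_2(\|c\|+\varepsilon)\varepsilon}{2\delta}+\sum_j\mathbb E[\chi_j\,w\cdot\nabla_gH_j].\tag{S8}
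$$

Set $B_0=\sqrt2\,(\sqrt q\,b_1+b_2\|c\|/\delta)$.

### 2. Arbitrary systems

Take $\chi=U/\sqrt{\delta^2+|U|^2}$. This map of $U$ is $1/\delta$-Lipschitz, and it satisfies $|\chi|\le1$ and $\chi\cdot U\ge|U|-\delta$.

The left side of Eq. (S8) is at least $\mathbb E|G|-b_1\varepsilon-\delta$. The last sum is at most $\mathbb E[|w|\,|\nabla_gH|]\le\varepsilon\sqrt{\sigma/2}$. Let $\varepsilon\to\sqrt{2C}$ along a minimizing sequence, and use $\sqrt{2C}\le\|c\|$. The result is

$$
\mathbb E|G|-\delta\le\sqrt C\,(\sqrt\sigma+B_0).\tag{S9}
$$

### 3. Linear systems

Now $(X_0,Y[c])$ is Gaussian, so the optimal $h$ is linear and we can take $\varepsilon=\sqrt{2C}$. Each $\nabla_gH_j$ is then a constant vector. Put

$$
\Lambda=(\mathbb E\,UU^\top)^{1/2},\qquad\chi=(\Lambda+\delta I)^{-1}U.
$$

Then $\mathbb E\,\chi\chi^\top\le I$ and $\mathbb E[\chi\cdot U]\ge\operatorname{tr}\Lambda-q\delta$. The first inequality implies $\sum_j|\mathbb E[\chi_jw]|^2\le\|w\|_2^2$. Since the gradients are constant, the last sum in Eq. (S8) is again at most $\varepsilon\sqrt{\sigma/2}$.

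The quantity $\operatorname{tr}\Lambda$ is the trace norm of the map $z\mapsto z\cdot U$ from $\mathbb R^q$ to square-integrable random variables. Replacing $U$ by $G$ changes it by at most $\sqrt q\,\|U-G\|_2$. Therefore

$$
\operatorname{tr}(\mathbb E\,GG^\top)^{1/2}-q\delta\le\sqrt C\,(\sqrt\sigma+B_0).\tag{S10}
$$

### 4. Choice of test functions

The left singular vectors of $\mathcal R$ with $s_j>0$ lie in $c^\perp$, and $C_c^\infty\cap c^\perp$ is dense in $c^\perp$. By approximation and Gram–Schmidt, the $\phi_j$ can be chosen arbitrarily close in $L^2$ to the first $q$ of these vectors. The covariance of $G$ then approaches $\operatorname{diag}(s_1^2,\dots,s_q^2)$.

Choose $q$, then the $\phi_j$, and then $\delta$. The left side $\kappa$ of Eq. (S9) can be made larger than $\sqrt{K'}$ for any $K'<K$. The same holds for Eq. (S10) and any $K'<K_{\rm lin}$. Write $\kappa^2=(1+\tau)K'$ with $\tau>0$. Since

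$$
(\sqrt\sigma+B_0)^2\le(1+\tau)(\sigma+B_0^2/\tau),
$$

Eq. (8) holds with $B=B_0^2/\tau$. ∎

## Appendix F: Construction of the Extremal Systems

Theorem 2 supplies the lower bounds in Theorem 3. We prove the upper bounds.

### 1. Orthonormal realization

Let $\psi=(\psi_1,\dots,\psi_n)^\top$ be an orthonormal basis of the span $\mathcal H$ of the shifts of the $c_i$. Shifts act on $\mathcal H$ as a continuous semigroup that tends to zero. Hence

$$
\psi(t)=e^{At}k,\qquad c(t)=\Theta e^{At}k,
$$

for a stable matrix $A$, a vector $k$, and an $m\times n$ matrix $\Theta$. Integrating $(\psi\psi^\top)'$ gives $A+A^\top=-kk^\top$. Thus $\Omega=A+\frac12kk^\top$ is antisymmetric.

Define

$$
(\mathcal Ox)(s)=\Theta e^{As}x=\int_0^\infty c(s+t)\,\bigl(x\cdot\psi(t)\bigr)\,dt.
$$

This map is injective, because $\mathcal Ox=0$ makes $x\cdot\psi$ orthogonal to $\mathcal H$. Also $\mathcal Ok=c$. Choose an $n\times(n-1)$ matrix $J$ such that $\mathcal OJ$ is an isometry onto $\operatorname{ran}\mathcal O\cap c^\perp$. The matrix $[k,J]$ is invertible, so there are a vector $\ell$ and a matrix $V$ with

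$$
\Omega x=(\ell\cdot x)\,k+JVx.\tag{S11}
$$

The operator $\Gamma$ vanishes on $\mathcal H^\perp$, and $\Gamma(x\cdot\psi)=\mathcal OAx$. Since $\Pi\mathcal Ok=0$,

$$
\mathcal R(x\cdot\psi)=\Pi\mathcal O\Omega x=\mathcal OJVx.
$$

Therefore $V$ and $\mathcal R$ have the same nonzero singular values, and there are at most $n-1$ of them.

### 2. Entropy production and readout error

Let $N(x)$ be a smooth, symmetric, positive definite $(n-1)\times(n-1)$ matrix function that is constant outside a compact set. Put $\Sigma=JN^2J^\top$. For $\eta>0$, define

$$
g(x)=[\,k,\ \eta JN(x)\,],\qquad f(x)=Ax+\frac{\eta^2}2\bigl(\nabla\!\cdot\Sigma(x)-\Sigma(x)x\bigr).\tag{S12}
$$

For small $\eta$ this is a system. Confinement holds with the solution $M$ of $A^\top M+MA=-4I$. The system is linear when $N$ is constant.

Here $a=kk^\top+\eta^2\Sigma$. Substituting the standard Gaussian density into Eq. (2) gives $v=\Omega x$, and $\nabla\cdot(p\,\Omega x)=0$. Integration by parts then gives $\int LP_sh\,p\,dx=0$ for $h\in\mathcal S$, so this density is the invariant one. By Eq. (S11), $g^{-1}v=(\ell\cdot x,\ \eta^{-1}N^{-1}Vx)$. Hence

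$$
\sigma=2|\ell|^2+2\eta^{-2}\,\mathbb E|N^{-1}VX_0|^2.\tag{S13}
$$

Write $W=(W^1,W')$. Variation of constants gives

$$
\Theta X_0-Y[c]=\eta\int_{-\infty}^0\Theta e^{-At}JN(X_t)\,dW'_t+\frac{\eta^2}2\int_{-\infty}^0\Theta e^{-At}\bigl(\nabla\!\cdot\Sigma(X_t)-\Sigma(X_t)X_t\bigr)dt.
$$

The second term is $O(\eta^2)$ in $L^2$, because $X_t$ is standard Gaussian for every $\eta$. The first has mean square $\eta^2\,\mathbb E\operatorname{tr}N^2$, by stationarity and the isometry $\mathcal OJ$. Thus

$$
2C\le\|\Theta X_0-Y[c]\|_2^2=\eta^2\,\mathbb E\operatorname{tr}N^2+O(\eta^3).\tag{S14}
$$

Since $n\ge2$, we have $V\ne0$ (Appendix G). The rate (S13) therefore takes every sufficiently large value as $\eta\downarrow0$. Along this family,

$$
\limsup_{\sigma\to\infty}\sigma C\le\mathbb E|N^{-1}VX_0|^2\cdot\mathbb E\operatorname{tr}N^2.\tag{S15}
$$

### 3. Optimal noise

For linear systems, take $N^2=(VV^\top)^{1/2}+\delta I$. The two factors in Eq. (S15) are at most $\sum s_j$ and $\sum s_j+n\delta$. Letting $\delta\to0$ gives $K_{\rm lin}$.

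For general systems, let $0\le\vartheta\le1$ be smooth, compactly supported, and equal to one on the unit ball. With $y=Vx$, take

$$
N(x)^2=\delta I+\vartheta(x/R)\,\frac{yy^\top}{\sqrt{\delta^2+|y|^2}}.
$$

Then $\operatorname{tr}N^2\le|y|+n\delta$. For $|x|\le R$, the matrix $N^2$ multiplies $y$ by a factor of at least $|y|$, so $|N^{-1}y|^2\le|y|$. Elsewhere $|N^{-1}y|^2\le|y|^2/\delta$.

Since $\mathbb E|VX_0|=\sqrt K$, the right side of Eq. (S15) is at most

$$
\Bigl(\sqrt K+\delta^{-1}\mathbb E\bigl[|VX_0|^2\mathbf 1_{|X_0|>R}\bigr]\Bigr)\bigl(\sqrt K+n\delta\bigr).
$$

Let $R\to\infty$ and then $\delta\to0$. In each class, a diagonal choice of parameters gives a single family that achieves the limit. ∎

## Appendix G: Closed Forms and Comparison of the Constants

*Vanishing of $\mathcal R$.* The squared Hilbert–Schmidt norm of $\Gamma$ is $\int t|c'|^2dt<\infty$. If $\mathcal R=0$, then $c'(\cdot+t)$ is a multiple of $c$ for almost every $t$. Integration gives $c(\cdot+t)=\kappa(t)c$, with $\kappa$ continuous and multiplicative. Hence $c(t)=c(0)e^{-\beta t}$. The converse is immediate.

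*Equation (13).* We have

$$
\frac{\sum s_j^2|\zeta_j|}{(\sum s_j^2)^{1/2}}\le\Bigl(\sum s_j^2\zeta_j^2\Bigr)^{1/2}\le\sum s_j|\zeta_j|.
$$

Taking expectations gives $\frac2\pi\sum s_j^2\le K\le\frac2\pi K_{\rm lin}$. Together with $\operatorname{rank}\mathcal R\le n-1$, this proves Eq. (13). Jensen's inequality also gives $K\le\sum s_j^2$.

*Large ratio.* For even $n$, take $c(t)=\sum_{j=1}^{n/2}j^{-1}e^{-\epsilon t}\cos jt$. The functions $2\sqrt\epsilon\,e^{-\epsilon t}\cos jt$ and $2\sqrt\epsilon\,e^{-\epsilon t}\sin jt$ form a basis of $\mathcal H$ with Gram matrix $I+O(\epsilon)$. In this basis, $4\epsilon\Gamma$ converges as $\epsilon\to0$ to minus the matrix that exchanges each sine with its cosine. Since $c\in\mathcal H$, it follows that $4\epsilon s_j\to1$ for $j\le n-1$. Therefore

$$
\frac{K_{\rm lin}}K\ge\frac{(\sum s_j)^2}{\sum s_j^2}\to n-1.
$$

*Equation (10).* Uniqueness for the differential equation gives

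$$
c'(s+t)=c(s)c'(t)-\omega^{-2}c'(s)c''(t).
$$

Thus $\mathcal R$ has rank one, and $s_1^2=\omega^{-4}\|\Pi c'\|^2\|c''\|^2$. Multiply the equation by $c'$ and by $c$, multiply its derivative by $c''$, and integrate. This yields

$$
\|c'\|^2=\frac{\omega^2}{2\gamma},\qquad\|c\|^2=\frac{\gamma^2+\omega^2}{2\gamma\omega^2},\qquad\|c''\|^2=\frac{\omega^4}{2\gamma}.
$$

Since $\langle c,c'\rangle=-\frac12$, we get $\|\Pi c'\|^2=\omega^4/[2\gamma(\gamma^2+\omega^2)]$, and Eq. (10) follows.

*Equation (12).* Normalize the components as $c_i=\sqrt{2\beta_i}\,e^{-\beta_it}$, so that $C=(\nu_1+\nu_2)/2$. The range of $\mathcal R$ is spanned by the unit vector $\phi=(c_1,-c_2)/\sqrt2$. Then

$$
s_1^2=\|\Gamma^*\phi\|^2=\tfrac12\bigl\|\beta_1e^{-\beta_1t}-\beta_2e^{-\beta_2t}\bigr\|^2=\frac{(\beta_1-\beta_2)^2}{4(\beta_1+\beta_2)},
$$

and $K=2s_1^2/\pi$.

## Appendix H: Extension to Finite Coupling

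Let $Q_0$ be the monic denominator of $\hat c$ in lowest terms. It has degree $n$. Spectral factorization solves Eq. (14) [17]:

$$
1+\lambda^2[\hat c(z)+\hat c(-z)]=\frac{Q_\lambda(z)Q_\lambda(-z)}{Q_0(z)Q_0(-z)},\qquad\hat c_\lambda=1-\frac{Q_0}{Q_\lambda}.
$$

Here $Q_\lambda$ is monic of degree $n$, with roots in the open left half-plane. The left side of the first identity retains every pole of $\hat c$ with its full multiplicity, so $Q_0$ and $Q_\lambda$ are coprime. Hence $c_\lambda$ is a kernel with exactly $n$ modes, and $0<K_{\rm lin}[c_\lambda]<\infty$.

For a linear system, $X_t=e^{At}X_0+\int_0^te^{A(t-s)}g\,dZ_s$, and $(X_t,\hat F_t)$ is Gaussian. The kernel $c_{\lambda,t}$ of Appendix C is the projection of $c_\lambda$ onto $L^2(0,t)$ in the inner product (S5), so it converges to $c_\lambda$ in $L^2$. The joint covariance of $(X_t,\hat F_t)$ therefore converges, and the limiting covariance of $X_t$ is nonsingular.

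In Eq. (S4), the conditional variance of $\lambda\hat F_t$ given $X_t$ bounds the integrand from below for every surrogate. The limiting linear regression attains this bound as $t\to\infty$. With $y(s)=g^\top e^{A^\top s}\theta$, we obtain

$$
2D(\lambda)=\min_\theta\Bigl\{\|y-c_\lambda e_1\|^2+\lambda^2\bigl\langle y_1-c_\lambda,\ \mathcal T(y_1-c_\lambda)\bigr\rangle\Bigr\}.\tag{S16}
$$

Because $\mathcal T\ge0$, $D(\lambda)$ is at least the coefficient (4) of the kernel $c_\lambda$. Theorem 2 gives the lower bound in Theorem 4.

For the upper bound, use the linear family of Appendix F built from $c_\lambda$, with $\theta=\Theta^\top$. Its first response component is $y_1(s)=\Theta e^{(A-\eta^2\Sigma/2)s}k$. Stability of $A$ gives $\|y_1-c_\lambda\|=O(\eta^2)$, so the second term in Eq. (S16) is $O(\eta^4)$. The first term is the readout error in Eq. (S14). Equation (S15) therefore holds with $D(\lambda)$ in place of $C$, and the same choice of $N$ completes the proof. ∎
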